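\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}

\title{A Short Proof of the Second-Order\\ H\'ajek Convolution Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hirukawa, Taniguchi and Hallin recently extended H\'ajek's Convolution Theorem to second order: under contiguous alternatives, the law of a second-order regular estimator is approximately an explicit Edgeworth law convolved with the law of a residual. Their derivation uses a bivariate Edgeworth expansion and a characteristic function evaluated at an imaginary local parameter. We obtain the result from the inequality $u\le e^u-1$. After a change of measure, this inequality shows that an odd cubic in the local parameter is asymptotically nonpositive. The cubic therefore vanishes in the limit, and its two coefficients give the bias and the skewness. We also make explicit the conventions on remainders and integrability that the original statement leaves tacit, and show by examples that it fails without them.
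\end{abstract}

\section{Introduction}

Under Local Asymptotic Normality (LAN), the limit law of a regular estimator has the efficient Gaussian law as a convolution factor (H\'ajek, 1970). This theorem has several proofs. Bickel's, presented in Roussas (1972), continues a characteristic function analytically in the local parameter. Janssen and Ostrovski (2013) use Basu's theorem instead, and survey the other approaches.

Higher-order asymptotics compares estimators that have the same limit law. See Akahira and Takeuchi (1981) for the general theory, and Taniguchi (1983) for Gaussian ARMA processes. One of its main findings is that first-order efficiency implies second-order efficiency (Pfanzagl, 1979). Bickel, Chibisov and van Zwet (1981) explained this for tests by a direct comparison with the likelihood ratio, and Bickel, G\"otze and van Zwet (1985) gave a related analysis of estimators at third order.

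Hirukawa, Taniguchi and Hallin (2026), henceforth HTH, connect the two subjects in their Theorem~3.1, a second-order convolution theorem. Their proof, the only one we know of, follows Bickel's. They expand the joint density of the first two log-likelihood derivatives and integrate that expansion to get the characteristic function of the estimator under a local alternative. They then give the local parameter an imaginary value, factorize, and return to distribution functions.

None of these steps is needed. Second-order regularity already supplies an Edgeworth approximation, so the problem is to identify its two coefficients. We do this by comparing the likelihood ratio of the sample with the Gaussian likelihood ratio evaluated at the estimator. The idea of replacing expansions by such a comparison is in the spirit of Bickel, Chibisov and van Zwet (1981), and our use of $u\le e^u-1$ is the textbook proof of the information inequality of Kullback and Leibler (1951). What we add is that, on a symmetric interval, both sides of the inequality are asymptotically odd in the local parameter, which forces equality. The only outside results used are Le Cam's first and third lemmas and the method of moments.

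Read literally, the statement in HTH is not correct. It concludes with an error $O(c_T^{-2})$ from hypotheses with errors $o(c_T^{-1})$, and it involves the mean of a variable assumed only to be bounded in probability. We take that variable to be uniformly integrable and bound the final error by the errors in the hypotheses. This gives $O(c_T^{-2})$ whenever they are of that order, as they are taken to be in the computations of HTH.

Section~\ref{s2} fixes notation and recalls the first-order theory. Section~\ref{s3} states and proves the theorem. Section~\ref{s4} gives the counterexamples to the literal statement and treats a second possible reading of second-order regularity. The Appendix, on which the main proof does not depend, covers residuals that are small only in probability.

\section{The first-order Convolution Theorem}\label{s2}

\subsection{Notation}

A sample of size $T$ has law $\Prob_{\eta,T}$ and log-likelihood $\ell(\eta)$, where $\eta$ ranges over an open set $\Theta\subset\mathbb R$. Fix $\theta\in\Theta$, let $c_T\to\infty$ be the contiguity rate, and put
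\[
\eps:=c_T^{-1},\qquad \Prob_h:=\Prob_{\theta+\eps h,T},\qquad
\Lambda_h:=\ell(\theta+\eps h)-\ell(\theta),\qquad h\in\mathbb R .
\]
Write $\E_h$ for expectation under $\Prob_h$, and set $\Prob:=\Prob_0$, $\E:=\E_0$ and $\E[Y;A]:=\E[Y1_A]$. The index $T$ is usually suppressed. Limits are taken as $T\to\infty$ with $h$ fixed, and $C$ denotes constants independent of $T$. Define
\[
Z_i:=\eps\{\ell^{(i)}(\theta)-\E\ell^{(i)}(\theta)\},\qquad i=1,2,3,
\]
and, for an estimator $\widehat\theta_T$,
\[
S:=c_T(\widehat\theta_T-\theta),\qquad L_h(x):=\Prob_h(S-h\le x).
\]
If $R$ has distribution function $G$, then $(F*G)(x):=\E F(x-R)$. The supremum norm is $\|\cdot\|$.

\subsection{Local asymptotic normality}

\begin{assumption}[LAN]\label{a1}
For some $\Gamma>0$, under $\Prob$, $Z_1$ is asymptotically $N(0,\Gamma)$ and $\Lambda_h=hZ_1-h^2\Gamma/2+o_{\Prob}(1)$ for every $h$.
\end{assumption}

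By Le Cam's first and third lemmas (van der Vaart, 1998, Chapter~6), Assumption~\ref{a1} implies that
\begin{equation}\label{lecam}
\Prob_h \text{ is contiguous to } \Prob, \text{ and } Z_1 \text{ is asymptotically } N(h\Gamma,\Gamma) \text{ under } \Prob_h .
\end{equation}
H\'ajek's theorem says that, if $L_h$ converges weakly to the same law for all $h$, then $N(0,\Gamma^{-1})$ is a convolution factor of that law. We shall use only \eqref{lecam}.

\section{The second-order Convolution Theorem}\label{s3}

\subsection{Approximation of log-likelihood ratios}

The next two assumptions are Assumptions 2 and 3 of HTH.

\begin{assumption}\label{a2}
Almost surely, $\ell$ is four times continuously differentiable. Differentiation commutes with integration, so that $\E\ell'(\theta)=0$. The joint cumulants of $Z_1,Z_2,Z_3$ are $\kappa_{ij}+O(\eps^2)$ at order two, $\eps\kappa_{ijk}+O(\eps^2)$ at order three, and $O(\eps^{n-2})$ at each order $n\ge4$. With $\Gamma=\kappa_{11}$, $J:=\kappa_{12}$ and $K:=\kappa_{111}$,
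\[
\eps^2\E\ell''(\theta)=-\Gamma+O(\eps^2),\qquad
\eps^2\E\ell'''(\theta)=-(3J+K)+O(\eps^2).
\]
\end{assumption}

\begin{assumption}\label{a3}
For some $\delta>0$, $\E\sup_{|\eta-\theta|\le\delta}\{\eps^2\ell^{(4)}(\eta)\}^2=O(1)$.\footnote{HTH write ``$<\infty$'' for every $T$. A bound independent of $T$ is the purpose of the factor $\eps^2$, and their Lemma~3.1 requires it.}
\end{assumption}

Assumption~\ref{a2} gives $\eps\ell'(\theta)=Z_1$, $\eps^2\ell''(\theta)=-\Gamma+\eps Z_2+O(\eps^2)$ and $\eps^3\ell'''(\theta)=-\eps(3J+K)+\eps^2Z_3+O(\eps^3)$. Taylor's formula, with its remainder bounded by Assumption~\ref{a3}, thus reads
\begin{equation}\label{taylor}
\Lambda_h=hZ_1-\frac{h^2}{2}\Gamma+\eps V_h,\qquad
V_h=\frac{h^2}{2}Z_2-\frac{h^3}{6}(3J+K)+O_{L^2(\Prob)}(\eps).
\end{equation}
The cumulants of $(Z_1,Z_2)$ beyond order two tend to zero. By the method of moments, this vector has a centered Gaussian limit law under $\Prob$.

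\subsection{Second-order regular estimators}

For a Gaussian density $\varphi$, let $H_j:=(-1)^j\varphi^{(j)}/\varphi$ be its Hermite polynomials, and set\footnote{This is how we read the product of a Gaussian law and a Hermite factor in HTH. For the $N(0,\Gamma^{-1})$ density, the Fourier--Stieltjes transform of $F_{b,k}$ is $e^{-t^2/(2\Gamma)}[1+\eps\{b\,it+k(it)^3\}]$, in agreement with their (3.15).}
\[
F_{b,k}(x):=\int_{-\infty}^x\varphi\,\{1+\eps(bH_1+kH_3)\}.
\]
The sequence $\{\widehat\theta_T\}$ is \emph{second-order regular} at $\theta$, or belongs to $\mathcal A^{(2)}_\theta$, if there are $\varphi$, $b$ and $k$, depending on neither $h$ nor $T$, such that
\begin{equation}\label{reg}
\rho_T(h):=\|L_h-F_{b,k}\|=o(\eps)\qquad\text{for every }h.
\end{equation}
It belongs to $\mathcal D_\theta$ if, under $\Prob$,
\begin{equation}\label{classD}
S=a_1\Gamma^{-1/2}Z_1+\eps Q+o_{\Prob}(\eps)
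\end{equation}
for a constant $a_1$ and some $Q=O_{\Prob}(1)$. HTH also require $Q$ to be a function of $(Z_1,Z_2)$, which we do not need. The \emph{second-order residual} and its size are
\[
R:=S-\Gamma^{-1}Z_1-\eps Q,\qquad r_T:=\E\min(|R|,1).
\]
Let $G$ be the distribution function of $R$ under $\Prob$; it is called $G_2$ in HTH.

\subsection{Main result}

\begin{theorem}[Second-order Convolution Theorem]\label{main}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\{\widehat\theta_T\}\in\mathcal A^{(2)}_\theta\cap\mathcal D_\theta$.
\begin{enumerate}
\item[(i)] Necessarily $a_1=\Gamma^{-1/2}$, $\varphi$ is the $N(0,\Gamma^{-1})$ density, and
\[
k=\frac{3J+K}{6\Gamma^3}.
\]
\item[(ii)] Suppose that $Q$ is uniformly integrable and $r_T=o(\eps)$, and let $\omega=\E Q+O(\eps)$. Then $\E Q\to b$ and, for every $h$,
\begin{equation}\label{bound}
\|L_h-F_{\omega,k}*G\|\le\rho_T(h)+C\,(r_T+\eps|\omega-b|)=o(\eps).
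\end{equation}
In particular, if $\omega$ is a constant, like $\omega^{(1)}_\theta$ in HTH, then $\omega=b$. If also $\rho_T(h)$ and $r_T$ are $O(\eps^2)$, then, uniformly on $\mathbb R$,
\begin{equation}\label{conv}
L_h=F_{\omega,k}*G+O(c_T^{-2}).
\end{equation}
\end{enumerate}
\end{theorem}

Formula \eqref{conv} is the conclusion of Theorem~3.1 in HTH. The conditions in (ii) allow expectations to be taken in \eqref{classD}. HTH do so tacitly, counting the remainder as $O(\eps^2)$ under the expectation sign.

The proof rests on one lemma. Write
\[
D:=S-\Gamma^{-1}Z_1=\eps Q+R,\qquad p:=bH_1+kH_3 .
\]

\begin{lemma}\label{lem}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\{\widehat\theta_T\}\in\mathcal A^{(2)}_\theta\cap\mathcal D_\theta$. Then assertion {\rm(i)} holds. Moreover, let $I=[-m,m]$ with $m>0$, and let the events $A\subset\{S\in I\}$ satisfy $\Prob(A)=\Prob(S\in I)+o(\eps)$. Then
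\[
\eps^{-1}\E[D;A]\to\Gamma^{-1}\int_I p'\varphi .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem}]
\emph{First order.} By \eqref{lecam} and \eqref{classD}, $S-h$ is asymptotically $N\big((a_1\Gamma^{1/2}-1)h,\,a_1^2\big)$ under $\Prob_h$. By \eqref{reg}, this law has density $\varphi$ for every $h$. Hence $a_1=\Gamma^{-1/2}$ and $\varphi$ is the $N(0,\Gamma^{-1})$ density. In particular, $p$ is odd, with cubic term $k\Gamma^3x^3$.

Under $\Prob$, the pair $(S,Z_2)$ has a centered Gaussian limit in which the regression of the second coordinate on the first has slope $J$. Since $Z_2$ is bounded in $L^2$,
\begin{equation}\label{z2}
\E[Z_2;A]\to J\int_I x\varphi(x)\,{\rm d}x .
\end{equation}

\emph{Change of measure.} Let
\[
g_h(x):=1_I(x)\frac{\varphi(x)}{\varphi(x-h)}=1_I(x)\,e^{-h\Gamma x+h^2\Gamma/2}.
\]
This function has bounded variation, so \eqref{reg} and integration by parts give
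\begin{equation}\label{test}
\E_hg_h(S)=\int_I\{1+\eps p(x-h)\}\varphi(x)\,{\rm d}x+o(\eps).
\end{equation}
The case $h=0$ evaluates $\Prob(A)$. On $A$, by \eqref{taylor},
\[
e^{\Lambda_h}g_h(S)=e^{U_h},\qquad\text{where } U_h:=-h\Gamma D+\eps V_h .
\]
The variable $U_h$ is integrable on $A$, since $|D|\le m+|Z_1|/\Gamma$ there. Now $u\le e^u-1$, and $\E[e^{\Lambda_h}Y]\le\E_hY$ for every $Y\ge0$. Therefore
\begin{equation}\label{key}
\E[U_h;A]\le\E_hg_h(S)-\Prob(A)
=\eps\int_I\{p(x-h)-p(x)\}\varphi(x)\,{\rm d}x+o(\eps).
\end{equation}

\emph{Parity.} Divide \eqref{key} by $\eps$. Insert the expression \eqref{taylor} for $V_h$ on the left, and
\[
p(x-h)-p(x)=-hp'(x)+3k\Gamma^3h^2x-k\Gamma^3h^3
\]
on the right. As $\int_Ix\varphi(x)\,{\rm d}x=0$, the term in $h^2$ vanishes on the right, and by \eqref{z2} it is $o(1)$ on the left. What remains is
\[
h\alpha_T+h^3\beta\le o(1)\qquad\text{for every }h,
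\]
where
\[
\alpha_T:=\int_Ip'\varphi-\frac{\Gamma}{\eps}\,\E[D;A],\qquad
\beta:=\Big(k\Gamma^3-\frac{3J+K}{6}\Big)\int_I\varphi .
\]
Applying this to both $h$ and $-h$ shows that $h\alpha_T+h^3\beta\to0$. The values $h=1$ and $h=2$ give $\beta=0$ and $\alpha_T\to0$, which are the two remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Only (ii) is left. Take $A=\{|S|\le m,\ |R|\le1\}$. Both $\Prob(|R|>1)$ and $\E[|R|;A]$ are at most $r_T=o(\eps)$, so the lemma yields
\[
\E[Q;A]\to\Gamma^{-1}\int_{-m}^m p'\varphi=\int_{-m}^m(b+3kH_2)\varphi .
\]
As $m\to\infty$, the right-hand side tends to $b$ and $\lim_T\Prob(A^c)$ tends to zero. Uniform integrability then gives $\E Q\to b$.

The functions $F_{b,k}$ are bounded and Lipschitz uniformly in $T$, so $\|F_{b,k}-F_{b,k}*G\|\le Cr_T$. Also, $F_{b,k}-F_{\omega,k}=\eps(\omega-b)\varphi$. Together with \eqref{reg}, these two facts prove \eqref{bound}.
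\end{proof}

\begin{remark}
For the maximum likelihood and Bayes estimators considered by HTH, $Q$ is a fixed polynomial in $(Z_1,Z_2)$. By Assumption~\ref{a2}, each moment of this vector is within $O(\eps)$ of its Gaussian limit. Such a $Q$ is thus automatically uniformly integrable, and the term $\eps|\omega-b|$ in \eqref{bound} is $O(\eps^2)$ even if $\omega$ is allowed to depend on $T$.
\end{remark}

\begin{remark}
If Assumptions \ref{a2} and \ref{a3} are understood locally uniformly in $\theta$, the condition on $r_T$ can be dropped. The $o_{\Prob}(\eps)$ in \eqref{classD} then suffices for the convolution formula with error $o(\eps)$; see Proposition~\ref{bare}. With neither local uniformity nor a condition on $r_T$, we assert only part (i).
\end{remark}

\section{Scope of the theorem: remainders and regularity}\label{s4}

\subsection{The conventions on remainders and integrability}

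In both examples the observations are i.i.d.\ $N(\theta,1)$ and $c_T=T^{1/2}$. Thus $\Gamma=1$ and $J=K=0$, and Assumptions \ref{a1}--\ref{a3} hold uniformly in $\theta$. Let $\Phi$ be the standard normal distribution function.

\begin{example}[The rate must come from the hypotheses]
Choose $s_T=o(\eps)$ with $s_T/\eps^2\to\infty$, and round the sample mean to the nearest multiple of $\eps s_T$. With $Q=0$ and $b=k=0$, we have $|R|\le s_T/2$ and $\rho_T(h)\le s_T$. The estimator is therefore in $\mathcal A^{(2)}_\theta\cap\mathcal D_\theta$ for every $\theta$. At $\theta=0$ the residual is symmetric, so for any $\omega=O(\eps)$,
\[
L_0(0)-(F_{\omega,0}*G)(0)=\Phi(s_T/2)-\tfrac12+O(\eps^2).
\]
This has exact order $s_T$. Hence \eqref{reg} and \eqref{classD} alone imply no rate better than $o(\eps)$.
\end{example}

\begin{example}[Tightness of $Q$ is not enough]
For the sample mean itself, $S=Z_1$ and $L_h=\Phi$. Let $Q=T\,1\{Z_1>z_T\}$, where $\Prob(Z_1>z_T)=1/T$. Then \eqref{classD} holds, with $R=-\eps Q$ and $r_T=\eps^2$. But $\E Q=1$, and $F_{1,0}*G=\Phi-\eps\varphi+O(\eps^2)$. The convolution formula thus fails at order $\eps$.
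\end{example}

\subsection{Regularity with a moving approximation}

Definition \eqref{reg} follows display (3.7) of HTH and their proof, where the approximation does not depend on $h$. Their display (3.6) evaluates it at $\theta+\eps h$ instead. Suppose that its Gaussian part is centered, that its variance has derivative $v$ at $\theta$, and that $b$ and $k$ are continuous there. Up to $o(\eps)$, this second reading adds $\frac12vhH_2$ to $p$. The same argument handles it.

\begin{proposition}\label{moving}
Let Assumptions \ref{a1}--\ref{a3} hold and $\{\widehat\theta_T\}\in\mathcal D_\theta$. Suppose that \eqref{reg} holds when $F_{b,k}$ is redefined to have density $\varphi\{1+\eps(bH_1+\frac12vhH_2+kH_3)\}$, for a constant $v$. Then $a_1$ and $\varphi$ are as in Theorem~\ref{main},
\[
v=-\frac{2J+K}{\Gamma^2},\qquad k=-\frac{3J+2K}{6\Gamma^3},
\]
and Theorem~\ref{main}{\rm(ii)} holds for the redefined $F_{b,k}$.
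\end{proposition}

\begin{proof}
The first-order step is unchanged, and \eqref{z2}--\eqref{key} did not use the symmetry of $I$. In \eqref{key}, $p(x-h)$ gains the term $\frac v2\{hH_2(x)-2h^2\Gamma^2x+h^3\Gamma^2\}$. For any bounded interval $I$, we get
\begin{align*}
h\Big(\alpha_T-\frac v2\int_IH_2\varphi\Big)
&+\frac{h^2}{2}(J+2v\Gamma^2-6k\Gamma^3)\int_Ix\varphi(x)\,{\rm d}x\\
&+\frac{h^3}{6}(6k\Gamma^3-3J-K-3v\Gamma^2)\int_I\varphi\le o(1).
\end{align*}
Add the cases $h=\pm1$, first for $I=[0,1]$ and then for $I=[-1,0]$. This gives $6k\Gamma^3=J+2v\Gamma^2$. The left-hand side is now odd in $h$. As before, its linear coefficient tends to zero, and $6k\Gamma^3=3J+K+3v\Gamma^2$. The two equations determine $v$ and $k$. Since $\int_{\mathbb R}H_2\varphi=0$, the proof of (ii) carries over.
\end{proof}

Taking $v=0$ shows that, under definition \eqref{reg}, the class $\mathcal A^{(2)}_\theta\cap\mathcal D_\theta$ is empty unless $2J+K=0$. In that case the two expressions for $k$ agree. In other models the moving definition is required, and $3J+K$ must be replaced by $-(3J+2K)$. This is the classical coefficient for the maximum likelihood estimator (Akahira and Takeuchi, 1981; Taniguchi, 1983).

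\section*{References}
\begin{list}{}{\leftmargin1.5em \itemindent-1.5em \itemsep0pt}
\item Akahira, M. and Takeuchi, K. (1981). \emph{Asymptotic Efficiency of Statistical Estimators: Concepts and Higher Order Asymptotic Efficiency}. Lecture Notes in Statistics 7. Springer.
\item Bickel, P. J., Chibisov, D. M. and van Zwet, W. R. (1981). On efficiency of first and second order. \emph{Internat. Statist. Rev.} \textbf{49}, 169--175.
\item Bickel, P. J., G\"otze, F. and van Zwet, W. R. (1985). A simple analysis of third-order efficiency of estimates. In \emph{Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, Vol.~II. Wadsworth.
\item H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{14}, 323--330.
\item Hirukawa, J., Taniguchi, M. and Hallin, M. (2026). A second-order extension of H\'ajek's convolution theorem with statistical applications. arXiv:2609.32718.
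\item Janssen, A. and Ostrovski, V. (2013). The convolution theorem of H\'ajek and Le Cam -- revisited. arXiv:1309.4984.
\item Kullback, S. and Leibler, R. A. (1951). On information and sufficiency. \emph{Ann. Math. Statist.} \textbf{22}, 79--86.
\item Pfanzagl, J. (1979). First order efficiency implies second order efficiency. In \emph{Contributions to Statistics: Jaroslav H\'ajek Memorial Volume}. Academia, Prague.
\item Roussas, G. G. (1972). \emph{Contiguity of Probability Measures: Some Applications in Statistics}. Cambridge University Press.
\item Taniguchi, M. (1983). On the second order asymptotic efficiency of estimators of Gaussian ARMA processes. \emph{Ann. Statist.} \textbf{11}, 157--169.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}

\appendix
\section{Residuals that are small only in probability}

Say that Assumptions \ref{a2} and \ref{a3} hold \emph{locally uniformly} if they hold throughout a neighborhood of $\theta$, with bounded constants $\kappa$, a common $\delta$, and uniform $O$-terms.

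\begin{proposition}\label{bare}
Let Assumptions \ref{a1}--\ref{a3} hold, the last two locally uniformly. Let $\{\widehat\theta_T\}\in\mathcal A^{(2)}_\theta\cap\mathcal D_\theta$ with $Q$ uniformly integrable, and let $\omega=\E Q+O(\eps)$. Then $\|L_h-F_{\omega,k}*G\|=o(\eps)$ for every $h$.
\end{proposition}

\begin{proof}
\emph{Truncation.} By Taylor's formula, $\eps V_j=\frac12j^2\{\eps^2\ell''(\eta)+\Gamma\}$ for some $\eta$ with $|\eta-\theta|\le|j|\eps$. Expand $\ell''$ around $\theta+\eps h$ and use the assumptions at that point. This shows that $\eps V_j$ is a nonrandom term plus $O_{L^2(\Prob_h)}(\eps)$. The nonrandom term tends to zero, because $\eps V_j\to0$ in $\Prob_h$-probability by contiguity. By Chebyshev's inequality, the event
\[
B:=\{|\eps V_j|\le1\text{ for }j=\pm1,\dots,\pm6\}
\]
has $\Prob_h(B^c)=O(\eps^2)$ for every $h$. Also, $\E[e^{3hZ_1};B]\le C\,\E e^{\Lambda_{3h}}\le C$ for $h=\pm1,\pm2$.

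\emph{Half-lines.} Let $(\sigma,I)$ be $(1,(0,\infty))$ or $(-1,(-\infty,0])$. Put $A:=B\cap\{S\in I\}$ and take $h\in\{0,\sigma,2\sigma\}$. Then $g_h$ is still bounded and of bounded variation, so \eqref{test} holds, as does \eqref{z2}. Since $\Lambda_h$ is finite on $B$,
\[
\E[e^{U_h};A]=\E_h[g_h(S);B]=\E_hg_h(S)+O(\eps^2).
\]
On $A$ we have $e^{-h\Gamma D}\le e^{hZ_1}$. Hence $\eps^{-1}(e^{U_h}-e^{-h\Gamma D})1_A$ is dominated by $2e^{hZ_1}|V_h|1_B$, which is bounded in $L^{6/5}$ by H\"older's inequality. It also differs from $V_h1_A$ by $o_{\Prob}(1)$, so its mean is $\E[V_h;A]+o(1)$. Using \eqref{z2}, \eqref{test} and $6k\Gamma^3=3J+K$, we obtain
\[
\eps^{-1}\E[e^{-h\Gamma D}-1;A]\to-h\int_Ip'\varphi+h^2\gamma_I,\qquad
\gamma_I:=\frac{2J+K}{2}\int_Ix\varphi(x)\,{\rm d}x .
\]
By Proposition~\ref{moving} with $v=0$, $\gamma_I=0$. Put $Y:=e^{-\sigma\Gamma D}-1$, so that $e^{-2\sigma\Gamma D}-1=2Y+Y^2$. The cases $h=\sigma$ and $h=2\sigma$ give
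\[
\E[Y;A]=-\sigma\eps\int_Ip'\varphi+o(\eps),\qquad \E[Y^2;A]=o(\eps).
\]

\emph{Convolution.} Let $f$, $f'$ and $f''$ be bounded by a fixed constant; the estimates below are uniform over such $f$. We have
\[
|f(D)-f(0)+\sigma f'(0)Y/\Gamma|\le CY^2,
\]
by Taylor's formula if $|Y|\le\frac12$ and by boundedness otherwise. Integrate over $A$ and add the two half-lines. Since $\int_{\mathbb R}p'\varphi=\Gamma b$ and $\Prob(B^c)=O(\eps^2)$,
\[
\E f(D)=f(0)+\eps bf'(0)+o(\eps).
\]
Next, $|f(R)-f(D)+\eps Qf'(0)|\le C\eps|Q|\min(|D|+|R|,1)$. This has mean $o(\eps)$, because $Q$ is uniformly integrable and $D,R\to0$ in probability. Thus
\[
\E f(R)=f(0)+\eps(b-\omega)f'(0)+o(\eps).
\]
Take $f(r)=F_{\omega,k}(x-r)$, for which $f'(0)=-\varphi(x)+O(\eps)$. Uniformly in $x$,
\[
(F_{\omega,k}*G)(x)=F_{\omega,k}(x)+\eps(\omega-b)\varphi(x)+o(\eps)=F_{b,k}(x)+o(\eps),
\]
and \eqref{reg} completes the proof.
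\end{proof}

\end{document}
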